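# The approximation threshold of the Minimum Common Integer Partition Problem under average-case hardness hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-Minimum Common Integer Partition Problem ($k$-MCIP) asks for a smallest multiset that refines each of $k$ given multisets of positive integers. The published approximation ratios grow linearly with $k$, the best asymptotic one being $0.5625k$, whereas the problem was only known to be APX-hard. We show that linear growth is necessary under average-case hypotheses. Under the standard hypothesis that noisy 3XOR is hard, for every fixed $k$ and $\varepsilon>0$ no polynomial-time algorithm has ratio $k/3-\varepsilon$. Under a second hypothesis, on random two-variable equations over a large modulus, no such algorithm has ratio $k/2-\varepsilon$, and this is tight up to an additive $1/2$. The second hypothesis is a new variant of the Kesten–Stigum conjecture, and we prove that it holds against low-degree tests. Both lower bounds apply to polynomially bounded integers.

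*Keywords:* Minimum Common Integer Partition; Hardness of approximation; Flow decomposition; Sumset; Pseudorandomness

## 1. Introduction

Motivated by ortholog assignment and DNA fingerprint assembly, Chen et al. [4] defined the *$k$-Minimum Common Integer Partition Problem*, or $k$-MCIP. The input consists of multisets $X_1,\dots,X_k$ of positive integers with equal sums. A multiset $T$ of positive integers is a *common integer partition* if, for each $l$, its elements (the *parts*) can be divided into groups whose sums are exactly the elements of $X_l$. The task is to minimize $|T|$.

For instance, $\{2,4,7\}$ is an optimal solution for $\{4,9\}$, $\{6,7\}$ and $\{2,11\}$. Chen et al. proved APX-hardness for every $k\ge2$ and obtained a ratio of about $k-\frac13$. Woodruff [16] lowered the asymptotic ratio to $0.6139k$. Zhao, Zhang and Jiang [17] lowered it to $0.5625k$ by treating $k$-MCIP as the problem of decomposing a flow in a $k$-layer network into few paths, and they asked how well such decompositions can be approximated in general networks. Lin and Tong [13] later gave ratio $6/5$ for $k=2$ and an absolute ratio of at most $0.6k+0.4$. With real parts, the problem is that of coupling $k$ distributions with minimum support, or minimum Rényi entropy of order zero. Wang [15] gives additive approximation schemes for all positive rational orders, and a constant hardness gap at order zero. To our knowledge, no published lower bound for $k$-MCIP grows with $k$.

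Our starting point is a connection with sumsets. Deal $m$ large numbers at random into $k$ multisets, and add one number to each multiset to equalize the sums. If the numbers are random, nearly $m$ parts are needed. If each number is a sum of $d$ elements of one small set, about $dm/k$ parts suffice. An algorithm with ratio below $k/d$ therefore tells the two kinds of list apart. The main work is to construct lists of the second kind that look random, with $d$ as small as possible.

In this paper, we prove the following for every fixed $k$ and $\varepsilon>0$.

- If noisy 3XOR is hard, then $k$-MCIP has no polynomial-time $(k/3-\varepsilon)$-approximation. More generally, hardness of noisy $d$-XOR excludes the ratio $k/d-\varepsilon$ (Theorem 5).
- If Hypothesis S on two-variable equations holds, then the ratio $k/2-\varepsilon$ is excluded (Theorem 6).

The first result puts the algorithm of [17] asymptotically within a factor $27/16$ of the best possible. The second identifies the threshold as $k/2+O(1)$, because a short knapsack argument attains $(k+1)/2$ (Proposition 9). Either hypothesis excludes a constant ratio for the flow problem posed in [17]. Hypothesis S is our own formulation and is less established than the hardness of noisy 3XOR. Proposition 8 gives unconditional evidence for it. We do not prove NP-hardness of these ratios.

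Deriving inapproximability from random constraint systems goes back to Feige [8] and Alekhnovich [1]. The principle that estimating the length of a shortest description breaks pseudorandomness is familiar from [11,14], and we use the hybrid method of [9]. Throughout, algorithms may be randomized, and we ignore the negligible errors of sampling with random bits.

## 2. Preliminaries

We write $opt$ for the minimum size of a common integer partition. Elements of $\mathbb Z_Q$ are identified with $0,\dots,Q-1$ unless stated otherwise. The *advantage* of an algorithm on two distributions is the absolute difference of its acceptance probabilities.

**Definition 1.** A list $z_1,\dots,z_m\in\mathbb Z_Q$ is *$(d,\sigma)$-generated* if there is a set $A\subseteq\mathbb Z_Q$ with $|A|\le\sigma m$ such that every $z_i$ is a sum modulo $Q$ of $d$ elements of $A$, not necessarily distinct.

An instance of *noisy $d$-XOR* on $N$ variables is a sequence of equations $(S_i,b_i)$, where the $S_i$ are independent uniform $d$-subsets of $[N]=\{1,\dots,N\}$. In the *null* distribution, the $b_i$ are independent uniform bits. In the *planted* distribution with noise rate $\eta$, we draw a uniform $s\in\{0,1\}^N$ and set
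$$b_i=\sum_{a\in S_i}s_a+e_i \bmod 2,$$
where the $e_i$ are independent bits, each equal to 1 with probability $\eta$.

**Hypothesis X($d$).** There is a rational $\delta>0$ such that, for every constant $\eta\in(0,\frac12)$, no polynomial-time algorithm given $\lceil N^{1+\delta}\rceil$ equations distinguishes these distributions with advantage tending to 1.

For $d\ge3$ this is a weak form of the sparse learning parity with noise assumption [1,2]. See [3] for an overview of its uses. Known polynomial-time algorithms need roughly $N^{d/2}$ equations, and sum-of-squares lower bounds support this barrier [12].

For the second hypothesis, a *random graph of rate $D$* has vertex set $[N]$ and a Poisson number of edges with mean $DN$. Each edge is an independent uniform ordered pair of vertices. Cycles ignore directions, and loops and pairs of parallel edges count as cycles. An edge is *exposed* if it lies on a cycle of length at most
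$$g=\frac{\ln N}{2\ln(2D)}.$$
The expected number of cycles of length $j$ is at most $(2D)^j/(2j)$. Hence, for $D\ge1$,
$$E[\text{number of exposed edges}]\le\sum_{1\le j\le g}\tfrac12(2D)^j\le\sqrt N. \tag{1}$$

Given integers $D\ge\Delta\ge1$ and $q\ge2$, we label the edges of a random graph of rate $D$ with elements of $\mathbb Z_q$. In the *null* distribution, the labels are independent and uniform. In the *$(D,\Delta)$-planted* distribution, we draw a uniform $t\in\mathbb Z_q^N$ and *mark* each edge independently with probability $\Delta/D$. A marked edge $(u,v)$ that is not exposed receives the label $t_u-t_v$. All other edges receive independent uniform labels. An algorithm sees only the graph and the labels.

**Hypothesis S.** There is a rational $\gamma>0$ with the following property. For every integer $\Delta\ge1$ there is an integer $D\ge\Delta$ such that, for $q=\lfloor N^\gamma\rfloor$, every polynomial-time algorithm has advantage $o(1)$ on the null and $(D,\Delta)$-planted distributions.

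Apart from the rule on exposed edges, this model is $\mathbb Z_q$-synchronization. For fixed $q$, models of this kind are conjectured to be hard below the Kesten–Stigum threshold [6,7], which here means $2\Delta^2/D<1$. Hypothesis S allows this quantity to be arbitrarily small, but requires $q$ to be a small power of $N$. The analogous regime for block models is studied in [5]. When $q$ grows, a single short cycle of correct equations can reveal the planting, which is why exposed edges are given random labels.

## 3. The randomized test

Fix $k$, $d\ge2$ and a rational $\varepsilon>0$. Suppose that $\mathcal A$ is a polynomial-time algorithm for $k$-MCIP that achieves ratio $k/d-\varepsilon\ge1$ with probability at least $0.9$. A guarantee in expectation, or with any constant probability, can be brought to this form by decreasing $\varepsilon$ and keeping the best of several runs. Define the constants
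$$\theta=\frac{\varepsilon d}{2k},\qquad \sigma=\frac{\theta^2}{400\,dk^2},\qquad c=\left\lceil\frac{2k}{\theta}\right\rceil .$$

**Algorithm SUMSET**$(z_1,\dots,z_m\in\mathbb Z_Q)$

1. Let $x_i=z_i+dQ$, as an integer, and let $W=1+\sum_i x_i$.
2. Put each $x_i$ into one of $X_1,\dots,X_k$, independently and uniformly at random.
3. Add to each $X_l$ one positive integer, its *filler*, that brings its sum to $W$.
4. Sort each $X_l$ and run $\mathcal A(X_1,\dots,X_k)$.
5. Accept if the output is a common integer partition of size at most $(1-\theta)m$.

The acceptance probability does not depend on the order of the list. We show next that the test separates $(d,\sigma)$-generated lists from uniform ones.

## 4. Analysis of the algorithm SUMSET

**Lemma 2.** *If $m$ is sufficiently large and the list is $(d,\sigma)$-generated, then $opt\le(1+\theta)dm/k$ with probability at least $0.9$.*

**Proof.** Represent the elements of $A$ by integers in $\{1,\dots,Q\}$. For each $i$, fix a representation $z_i\equiv a_1+\dots+a_d \pmod Q$, and split $x_i$ into the $d$ pieces
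$$a_1,\ \dots,\ a_{d-1},\ x_i-(a_1+\dots+a_{d-1}).$$
The last piece lies in $[Q,(d+1)Q)$ and is congruent to $a_d$. Thus all pieces are positive, and for each $j$ the $j$th piece takes at most $d\sigma m$ distinct values.

Let $M_{jv}$ be the number of indices $i$ whose $j$th piece is $v$. Let $M_{jvl}$ count those for which $x_i$ is put into $X_l$. Form $T$ from $\max_l M_{jvl}$ copies of $v$ for every pair $(j,v)$. These parts sum to at most $\sum_i x_i<W$, so we can add one more positive part to bring the sum to $W$. For each $l$, the multiset $T$ contains all the pieces of the numbers dealt to $X_l$, and its remaining parts sum to the filler. Hence $T$ is a common integer partition.

We have $|T|=dm/k+Z+1$, where
$$Z=\sum_{j,v}\Big(\max_l M_{jvl}-\frac{M_{jv}}k\Big)\ge0 .$$
Each $M_{jvl}$ is binomial with mean $M_{jv}/k$ and variance at most $M_{jv}/k$. The expectation of the $(j,v)$ term is therefore at most $(\sum_l\operatorname{Var}M_{jvl})^{1/2}\le\sqrt{M_{jv}}$. Since $\sum_vM_{jv}=m$, the Cauchy–Schwarz inequality gives
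$$E[Z]\le d\sqrt{d\sigma m\cdot m}=\frac{\theta dm}{20k}.$$
By Markov's inequality, $Z\le\theta dm/(2k)$ with probability at least $0.9$. For large $m$ we also have $1\le\theta dm/(2k)$. □

**Lemma 3.** *If $Q\ge(m+1)^c$ and the list is uniform in $\mathbb Z_Q^m$, then $\Pr[opt\le(1-\theta)m]\le(m+1)^{-km}$. This remains true if real parts are allowed.*

**Proof.** Let $r=\lfloor(1-\theta)m\rfloor$. Each part of a solution is assigned to one number of each multiset. So if there is a solution with at most $r$ parts, then $x=(x_1,\dots,x_m)$ lies in the real column space of an $m\times r$ zero-one matrix with at most $k$ ones per column. There are at most $(m+1)^{kr}$ such matrices.

A vector in a subspace of dimension at most $r$ is determined by a suitable fixed set of $r$ coordinates. Each column space thus contains at most $Q^r$ of the $Q^m$ equally likely vectors $x$. The probability is at most $(m+1)^{km}Q^{-\theta m}\le(m+1)^{-km}$. □

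**Corollary 4.** *Let $m$ be sufficiently large and $Q\ge(m+1)^c$. Then SUMSET accepts every $(d,\sigma)$-generated list with probability at least $4/5$, and accepts a uniform list with probability $o(1)$.*

**Proof.** Note that $k/d-\varepsilon=(1-2\theta)k/d$. In the first case, by Lemma 2, the output of $\mathcal A$ has size at most $(1-2\theta)(1+\theta)m\le(1-\theta)m$ with probability at least $0.81$. The second case is Lemma 3. □

## 5. A linear lower bound via noisy parity

We stack $O(\log N)$ noisy parity systems with the same left-hand sides, one for each binary digit. The digits are added over the integers. This produces carries, but they are harmless if the digits are replaced by random ones from the most significant down. The noise takes so few likely values that it can be merged into one of the $d$ summands.

**Theorem 5.** *Assume Hypothesis X($d$), where $d\ge3$. For every fixed $k$ and $\varepsilon>0$, there is no polynomial-time $(k/d-\varepsilon)$-approximation algorithm for $k$-MCIP.*

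**Proof.** Suppose there is one, and take $\sigma$ and $c$ from Section 3. With $\delta$ as in the hypothesis, let
$$m=\lceil N^{1+\delta/2}\rceil,\qquad L=\lceil c\log_2(m+1)\rceil,\qquad Q=2^L .$$
Let $B$ be the set of elements of $\mathbb Z_Q$ with at most $2\eta L$ ones in binary. For $\eta<1/4$ we have $|B|\le2^{H(2\eta)L}$, where $H$ is the binary entropy function. Since $L=O(\log N)$, we can fix a rational $\eta>0$ such that $|B|\le N^{\delta/4}$ for large $N$.

For $0\le j\le L$, define a distribution $\mathcal H_j$ on lists as follows. Independently draw uniform $d$-sets $S_1,\dots,S_m$, uniform vectors $s^0,\dots,s^{j-1}\in\{0,1\}^N$, noise bits $e_{il}$ of rate $\eta$, and uniform $u_1,\dots,u_m\in\mathbb Z_Q$. Put
$$z_i=\sum_{l=0}^{j-1}2^l\Big(\sum_{a\in S_i}s^l_a+e_{il}\Big)+2^ju_i \bmod Q, \tag{2}$$
where the inner sums are taken over the integers. Let $\pi_j$ be the probability that SUMSET accepts a list from $\mathcal H_j$. As $\mathcal H_0$ is uniform, $\pi_0=o(1)$.

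Under $\mathcal H_L$ we have $z_i\equiv\sum_{a\in S_i}t_a+w_i$, where $t_a=\sum_l2^ls_a^l$ and $w_i=\sum_l2^le_{il}$. Choose one index $a_i\in S_i$ for each $i$, and let
$$A=\{t_a+w: a\in[N],\ w\in B\}\ \cup\ \{t_{a_i}+w_i: w_i\notin B\}.$$
Since $0\in B$, every $z_i$ is a sum of $d$ elements of $A$. Chebyshev's inequality gives $\Pr[w_i\notin B]\le1/(\eta L)$, so
$$E|A|\le N^{1+\delta/4}+\frac m{\eta L}=o(m).$$
The list is therefore $(d,\sigma)$-generated with probability $1-o(1)$. By Corollary 4, $\pi_L-\pi_0\ge3/4$ for large $N$.

Now consider the following *basic test* on $m$ equations $(S_i,b_i)$. Choose $j$ uniformly from $\{0,\dots,L-1\}$. Generate the list (2) from the given sets $S_i$, with $2^jb_i+2^{j+1}u_i$ in place of $2^ju_i$, and run SUMSET.

On null input, $b_i+2u_i$ is uniform modulo $Q$, so the list has distribution $\mathcal H_j$. On planted input, $b_i$ differs from the integer $\sum_{a\in S_i}s_a+e_i$ by an even number. This difference is absorbed by a shift of the uniform element $u_i$, so the list has distribution $\mathcal H_{j+1}$. The planted acceptance probability thus exceeds the null one by
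$$\frac1L\sum_{j=0}^{L-1}(\pi_{j+1}-\pi_j)\ge\frac3{4L}.$$

It remains to amplify this gap. For large $N$, the input contains $L^3$ disjoint blocks of $m$ equations. For each block draw a fresh uniform $s'\in\{0,1\}^N$, and add $\sum_{a\in S_i}s'_a$ to each of its bits $b_i$ modulo 2. The blocks become independent instances, all null or all planted.

Run the basic test on these blocks, and on $L^3$ null blocks that we generate ourselves. Answer "planted" if the first acceptance frequency exceeds the second by more than $3/(8L)$. The difference of the frequencies has variance at most $1/(2L^3)$, so by Chebyshev's inequality the error probability is $O(1/L)$. This contradicts Hypothesis X($d$). □

## 6. Reaching the threshold via two-variable equations

To exclude ratios below $k/2$, we need lists generated by sums of two elements. The labels $t_u-t_v$ have this form, but they fall short in two ways. Only a small fraction of the edges carry them, and the modulus $N^\gamma$ is far below the size required by Lemma 3.

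We deal with the first problem by planting repeatedly on the edges that are still unmarked. We deal with the second by planting the next digit separately inside each class of marked edges. The classes become sparser with every digit, but only constantly many digits are needed.

**Theorem 6.** *Assume Hypothesis S. For every fixed $k$ and $\varepsilon>0$, there is no polynomial-time $(k/2-\varepsilon)$-approximation algorithm for $k$-MCIP.*

**Proof.** Suppose there is one, and take $\sigma$ and $c$ from Section 3 with $d=2$. Fix an integer $h>c/\gamma$, and let $q=\lfloor N^\gamma\rfloor$ and $Q=q^h$.

*Parameters.* Choose an integer $\Delta_h\ge100(2^h+1)/\sigma$. For $j=h,h-1,\dots,1$, let $D_j$ be the integer that Hypothesis S provides for $\Delta_j$, and put
$$\Delta_{j-1}=D_j+J_j\Delta_j,$$
where the positive integer $J_j$ is so large that $D_j/\Delta_{j-1}\le\sigma/(100h)$. None of these numbers depends on $N$.

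Consider the rooted tree of depth $h$ in which each node of depth $j-1$ has $J_j$ children. Since $J_j\le\Delta_{j-1}/\Delta_j$, it has at most $\Delta_0/\Delta_j$ nodes of depth $j$.

*The process.* Draw a random graph of rate $\Delta_0$, and let $m$ be its number of edges. Every edge starts at the root and may move down the tree. An edge $e$ at depth $j$ carries $j$ digits $y_{e1},\dots,y_{ej}\in\{0,\dots,q-1\}$.

There is one step for each node other than the root. Steps are performed in order of depth, with siblings taken in a fixed order. If $\tau$ has depth $j$ and is the $i$th child of $\nu$, then step $\tau$ is as follows.

1. Select each edge currently at $\nu$ independently with probability $D_j/(\Delta_{j-1}-(i-1)\Delta_j)$. Let $G_\tau$ be the graph of selected edges.
2. Mark and label $G_\tau$ by the $(D_j,\Delta_j)$-planted rule, using a fresh vector $t^\tau$. Exposure is determined within $G_\tau$.
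3. Move the marked edges to $\tau$, each keeping its label as its $j$th digit. Leave the unmarked edges at $\nu$ and discard their new labels.

The *history* of an edge records the steps in which it was selected and those in which it was marked. Histories are independent and identically distributed, and they do not depend on endpoints, exposure or digits. By Poisson splitting, the edges with the various possible histories form independent random graphs of fixed rates.

By induction, just before step $\tau$ the edges at $\nu$ form a random graph of rate $\Delta_{j-1}-(i-1)\Delta_j\ge D_j$. Hence $G_\tau$ is a random graph of rate $D_j$, and the edges that move to $\tau$ have rate $\Delta_j$. After the last child of $\nu$ is treated, the edges left at $\nu$ have rate $D_j$.

At any time, we obtain a list of $m$ elements of $\mathbb Z_Q$ by extending the digits of each edge to length $h$ with fresh uniform digits and setting
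$$z_e=\sum_{j=1}^hq^{j-1}y_{ej}.$$
With probability $1-o(1)$ we have $\Delta_0N/2\le m\le2\Delta_0N$, and then $Q\ge(m+1)^c$ for large $N$. The initial list is uniform, so SUMSET accepts it with probability $o(1)$.

*The final list is accepted.* Call an edge *good* if it reaches a leaf and is not exposed in any step. For a leaf $\lambda$, let $\tau_1,\dots,\tau_h=\lambda$ be the nodes below the root on the path to $\lambda$, and define the integers
$$F_\lambda(u)=\sum_{j=1}^hq^{j-1}t^{\tau_j}_u .$$
If $e=(u,v)$ is a good edge at $\lambda$, then $y_{ej}=t_u^{\tau_j}-t_v^{\tau_j}+q\beta_j$ for some bits $\beta_j$. Consequently
$$z_e=\Big(F_\lambda(u)+\sum_{j=1}^h\beta_jq^j\Big)+\big(-F_\lambda(v)\big). \tag{3}$$
Let $A$ contain the residues of the two terms in (3), for all leaves, vertices and choices of bits. Add to $A$ the element $0$ and the value $z_e$ of every edge that is not good. Every list entry is then a sum of two elements of $A$.

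The terms from (3) contribute at most $(2^h+1)N\Delta_0/\Delta_h\le\sigma\Delta_0N/100$ elements. The expected number of edges that do not reach a leaf is at most
$$\sum_{j=1}^h\frac{\Delta_0}{\Delta_{j-1}}D_jN\le\frac{\sigma\Delta_0N}{100}.$$
By (1), the expected number of edges exposed in some step is $O(\sqrt N)$. Markov's inequality now gives
$$\Pr\big[\,|A|>\sigma\Delta_0N/2\,\big]\le\tfrac1{25}+o(1).$$
So the final list is $(2,\sigma)$-generated with probability at least $24/25-o(1)$. By Corollary 4, it is accepted with probability at least $3/4$ for large $N$.

*Each step changes the acceptance probability by $o(1)$.* Fix a step $\tau$ of depth $j$. We describe a distinguisher whose input is a random graph $G$ of rate $D_j$ with labels $y$. It simulates the process up to the selection in step $\tau$, with $G$ in the role of $G_\tau$.

First, it gives each edge of $G$ an independent history for the earlier steps, drawn conditionally on the edge being selected in step $\tau$. Next, for each history up to this point in which the edge is not selected in step $\tau$, it adds an independent random graph of the corresponding rate. By Poisson splitting, the edges and their histories have the same joint distribution as in the process.

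The distinguisher now knows the selected graph and the marks of every earlier step, so it can sample all earlier vectors and digits. Finally, it forms the list as above, except that each edge $e$ of $G$ takes the input label $y_e$ as its $j$th digit. It runs SUMSET on this list. All this takes polynomial time.

On null input, the labels $y_e$ are simply fresh uniform digits, so we obtain the distribution of the list before step $\tau$. On planted input, the hidden marks and the hidden vector play the roles of those in step $\tau$. Marked edges receive the digits prescribed by that step. Unmarked edges receive independent uniform digits, just as they do when their digits are extended. So we obtain the distribution of the list after step $\tau$. By Hypothesis S, the two acceptance probabilities differ by $o(1)$.

There are constantly many steps, so the final list is accepted with probability $o(1)$. This is a contradiction. □

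**Corollary 7.** *Under their respective hypotheses, Theorems 5 and 6 also hold for $k$-MCIP with integers written in unary, for minimum-support coupling of $k$ distributions, and for minimum path decomposition of a flow in a $k$-layer network.*

**Proof.** For fixed $k$ and $\varepsilon$, the integers used in both proofs are polynomial in $N$.

After division by $W$, the multisets become distributions. A coupling with support size $r$ yields a common partition with $r$ real parts, and a partition with $r$ parts yields a coupling with support size at most $r$. Lemmas 2 and 3 therefore apply to couplings.

For flows, use the network of [17], which has vertices $v_1,\dots,v_{k+1}$ and one arc from $v_l$ to $v_{l+1}$ carrying each element of $X_l$. A weighted path assigns a part to one number of each multiset, so the minimum number of paths is $opt$. □

We next give evidence for Hypothesis S in the low-degree framework [10]. A *test of degree $R$* is a real function of the labeled graph that, for each fixed graph, is a sum of functions of at most $R$ labels each. Its dependence on the graph is unrestricted. The following statement is unconditional.

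**Proposition 8.** *Let $0<\gamma<\frac12$, $q=\lfloor N^\gamma\rfloor$ and $(2D)^{1-2\gamma}\ge16\Delta^2$. Every test $f$ of degree $R\le N^{1-\gamma}/2$ with finite null variance satisfies*
$$\big|E_{\rm planted}[f]-E_{\rm null}[f]\big|\le2^{1-g/2}\sqrt{\operatorname{Var}_{\rm null}f}.$$
*For fixed $D$, the factor $2^{1-g/2}$ is $N^{-\Omega(1)}$.*

**Proof.** We may assume $E_{\rm null}[f]=0$. Put $p=\Delta/D$. For a fixed graph, expand $f$ in the characters $\chi_a(y)=\exp(2\pi\mathrm i\sum_ea_ey_e/q)$, which are orthonormal under the null distribution. Only vectors $a$ with at most $R$ nonzero entries occur.

Averaging over the uniform labels and over $t$ shows that the planted expectation of $\chi_a$ is zero unless $a$ is a circulation modulo $q$ that avoids the exposed edges. In that case it is $p^s$, where $s$ is the size of the support. Let $C_s$ be the expected number of such circulations with support size $s$. The Cauchy–Schwarz inequality gives
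$$|E_{\rm planted}[f]|^2\le\operatorname{Var}_{\rm null}f\cdot\sum_{1\le s\le R}p^{2s}C_s .$$

The support of a circulation has no vertex of degree one. Each of its components therefore contains a cycle, which must be longer than $g$. Thus $C_s=0$ for $1\le s\le g$, and a support of size $s$ has at most $s/g$ components. It spans $v=s-x$ vertices for some $x\ge0$, and it carries at most $q^{x+s/g}$ circulations.

The expected number of $s$-sets of edges is $(DN)^s/s!$. Among the $N^{2s}$ choices of their endpoints, the number that use exactly $v$ vertices, each at least twice, is
$$\binom Nv(2s)!\,[\xi^{2s}](e^\xi-1-\xi)^v\le\frac{N^v(2s)!}{v!},$$
since the coefficient is at most $(e-2)^v\le1$. Using $(2s)!/(s!\,(s-x)!)\le4^ss^x$ and $qs\le N/2$, we obtain
$$C_s\le(4Dq^{1/g})^s\sum_{x\ge0}\Big(\frac{qs}N\Big)^x\le2(4Dq^{1/g})^s .$$
Finally, $q^{1/g}\le(2D)^{2\gamma}$, so $4Dp^2q^{1/g}\le8\Delta^2/(2D)^{1-2\gamma}\le\frac12$. Hence $\sum_{1\le s\le R}p^{2s}C_s\le2\sum_{s>g}2^{-s}\le4\cdot2^{-g}$. □

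The last statement is included only to show that the coefficient $\frac12$ in Theorem 6 cannot be raised, and we claim no priority for it. It rests on Woodruff's counting inequality ([16]; see also [17, Lemma 3]).

**Proposition 9.** *There is a deterministic polynomial-time $(k+1)/2$-approximation algorithm for $k$-MCIP.*

**Proof.** Let $n=\sum_l|X_l|$, and let $W$ be the common sum. Let $f(v,t)$ be the number of multisets containing at least $t\ge1$ copies of $v$. Regard each pair $(v,t)$ with $f(v,t)\ge1$ as an item of weight $v$ and profit $f(v,t)-1$. There are at most $n$ items, and their total profit is at most $n$. Dynamic programming over profits therefore finds, in polynomial time, a set $I$ of maximum profit $P$ among the sets of weight at most $W$.

Lay out the items of $I$ as consecutive intervals in $[0,W]$, starting at 0. For each $X_l$, place its $t$th copy of $v$, if there is one, on the interval of $(v,t)$ whenever $(v,t)\in I$. Let the other numbers of $X_l$ fill the rest of $[0,W]$ from left to right, skipping the intervals already occupied by $X_l$. Cut $[0,W]$ at the right end of each item and at each point where one of these other numbers is exhausted. The segment lengths form a common integer partition of size at most
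$$|I|+n-\sum_{(v,t)\in I}f(v,t)=n-P .$$

Suppose that an optimal solution leaves $a$ input numbers unsplit. Counting incidences between parts and input numbers gives $k\cdot opt\ge2n-a$. Let $r_v$ be the number of its parts of value $v$ that constitute an unsplit number in some multiset, and put $r=\sum_vr_v$. Then $r\le\min(a,opt)$.

The items $(v,t)$ with $t\le r_v$ have total weight at most $W$. Their values $f(v,t)$ sum to at least $a$, because no multiset has more than $r_v$ unsplit copies of $v$. Thus $P\ge a-r$, and
$$n-P\le(n-a)+r\le\frac{k\cdot opt-a}2+\frac{a+opt}2=\frac{k+1}2\,opt .\qquad\square$$

## 7. Concluding remarks

The best polynomial-time ratio for $k$-MCIP is $\Theta(k)$ as soon as noisy $d$-XOR is hard for one constant $d$. It is at least $k/3$ under Hypothesis X(3), and it lies between $k/2$ and $(k+1)/2$ under Hypothesis S. We do not know whether the bound $k/2$ follows from noisy 3XOR alone. It is also open whether a linear lower bound follows from $\mathrm P\ne\mathrm{NP}$. Our only way of showing that $opt$ is large is the counting argument of Lemma 3, and a reduction from an NP-complete problem would seem to need a different one.
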